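\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{tcolorbox}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Input-to-state stabilization by continuous state feedback can require infinite-dimensional controller dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear Youla parametrizations are stated either over causal operators or over finite-dimensional state-space models. We show that the restriction to finite dimension can make robust stabilization impossible, even when the whole state is measured. We construct a smooth, globally Lipschitz, input-affine system on $\R^5$, with an additive disturbance, that is made input-to-state stable by a smooth feedback with one unbounded, state-dependent delay. No continuous controller of finite order, time-varying or not, makes this system $L^p$-stable for any $1<p\le\infty$. For $L^\infty$-stability, the separation also holds for a real-analytic system on $\R^8$ with a constant input matrix. In contrast, suppose that the disturbance amplitude is fixed and the plant starts at rest. Then finitely many linear recurrent units with a periodic readout keep the state bounded, for every plant that is made input-to-state stable by a continuous causal operator that is bounded on bounded sets. The required order can grow faster than any prescribed function of the amplitude. For a family of plants where it grows polynomially, linear recurrent units attain it up to a constant factor.
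\end{abstract}

\end{frontmatter}

\section{Introduction}

A neural controller is trained over a policy class that is fixed in advance. If the class contains no robustly stabilizing policy, no amount of training will produce one. The usual response to a class that seems too small is to add hidden states. This paper asks whether some finite number of hidden states is always enough, in the favorable case where the plant is known and its whole state is measured.

The question is basic for methods that build stability into the policy. For linear systems, the Youla parametrization describes all stabilizing controllers, and rational parameters suffice for stabilization \citep{youla}. Its nonlinear extensions take two forms. Operator parametrizations \citep{desoer,neuralsls,galimberti} range over stable causal operators and guarantee input--output stability. State-space parametrizations \citep{imura} range over stable differential equations. Learning methods connect the two by implementing the free parameter as a recurrent neural network \citep{neuralsls,barbara}. Recently, \citet{furieri} proved that a linear feedback with stable residual dynamics represents every finite-dimensional $C^1$ controller that locally exponentially stabilizes an input-affine system, and proposed linear recurrent units (LRUs) \citep{orvieto} for the residual. That result is local, and robustness is listed there as a future direction.

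Existing theory suggests that state feedback needs little memory. Static feedback suffices for disturbances that enter with the input of a smoothly stabilizable system \citep{sontag}, and also when a smooth robust control Lyapunov function exists \citep{freeman}. Where continuous static feedback fails, an integrator or a clock may restore stabilizability \citep{coronpraly,coron}. For families of discrete-time linear plants, \citet{shakouri} show that feedback may have to be both nonlinear and dynamic. \citet{zeng} separate linear dynamic from linear static feedback and leave open how much memory is needed. Infinite-dimensional controllers are familiar from output feedback, where they carry an information state \citep{james}. We know of no earlier example in which a fully measured finite-dimensional plant can be stabilized by a continuous controller with infinite-dimensional memory, but by none of finite order.

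\subsection*{Contributions}
\begin{tcolorbox}[colback=gray!1.5,colframe=black!20,boxsep=1pt,left=1pt,right=1pt,top=1pt,bottom=1pt]
There is a smooth, globally Lipschitz plant on $\R^5$ that is input-to-state stabilized by a state feedback with one delay, while every continuous controller of finite order is destabilized by a vanishing disturbance of finite energy.
\end{tcolorbox}

For this plant the set of $L^2$-stabilizing operators is nonempty, yet it contains no continuous finite-dimensional controller. Hence the universality established by \citet{furieri} cannot be extended to global input--output stability, relative to all continuous causal controllers, by any continuous architecture of finite order.

We also show that, for any plant that is input-to-state stabilizable by a regular causal operator, the loss occurs only in the limit of large signals. For each disturbance amplitude, finitely many LRUs keep the response from rest bounded. For our plants we give upper and lower bounds on the least order. They match up to constants when the growth is polynomial, and they show that no growth rate is universal.

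The closest earlier work is \citet{belabbas}, which extends the obstruction of \citet{bhat} to dynamic feedback on non-contractible manifolds. Its proof compares a finite-dimensional controller space with the homology of a loop space, and we borrow this idea. Our state space is Euclidean, so that obstruction is absent, and our plant is even globally asymptotically stable in open loop. The loops are supplied by the disturbance. Controllers that store a path have appeared before, for instance in \citet{wang}.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\times$ for the cross product, and $L^p$ for the Lebesgue space on $[0,\infty)$, with norm $\|\cdot\|_p$. Smooth means $C^\infty$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Homology has integer coefficients.

\section{Main Result}

Consider the disturbed input-affine system
\begin{equation}\label{eq:plant}
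\dot x=f(x)+g(x)u+w ,
\end{equation}
where $x,w\in\R^n$, $u\in\R^m$, and $f,g$ are $C^1$. A \emph{controller of order $k$} is a system
\begin{equation}\label{eq:ctrl}
\dot z=f_c(t,z,x),\qquad u=h_c(t,z,x),\qquad z\in\R^k,
\end{equation}
with $f_c$ and $h_c$ continuous. Its initial state may be any function of $x(0)$. We impose no stability, gain or growth condition. The class includes static feedback, neural ODEs, and the Youla policies of \citet{furieri} with any finite number of residual states.

A closed loop is \emph{$L^p$-stable} if, for $x(0)=0$ and every $w\in L^p$, all maximal solutions exist on $[0,\infty)$ and have $x\in L^p$. It is \emph{input-to-state stable} (ISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $x(0)$ and all $w\in L^\infty$, all solutions extend to $[0,\infty)$ and satisfy
\begin{equation}\label{eq:iss}
|x(t)|\le\beta(|x(0)|,t)+\gamma(\|w\|_\infty).
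\end{equation}
We say that a solution \emph{diverges} if it has a finite escape time or $|x(t)|\to\infty$.

\begin{thm}\label{thm:main}
For $n=5$ and $m=3$, there are smooth, globally Lipschitz maps $f$ and $g$ with the following properties. The map $g$ is bounded, $f(x)=-x$ near the origin, and the origin of $\dot x=f(x)$ is globally asymptotically stable.

\emph{(One delay suffices)} There are smooth maps $\kappa:\R^5\times\R^5\to\R^3$ and $\tau:\R^5\to[0,\infty)$, with $\kappa(x,\cdot)=0$ for $x$ near the origin, such that:
\begin{itemize}
\item[i)] the feedback
\begin{equation}\label{eq:delay}
u(t)=\kappa\big(x(t),\,x(t-\tau(x(t)))\big)
\end{equation}
makes \eqref{eq:plant} ISS, with the same $\beta,\gamma$ for every locally Lipschitz history of $x$ on $(-\infty,0]$;
\item[ii)] the same feedback, evaluated on the state of the internal model
\begin{equation}\label{eq:model}
\dot{\hat x}=f(x)+(x-\hat x)+g(x)u,\quad \hat x|_{t\le0}=0,
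\end{equation}
in place of $x$, makes \eqref{eq:plant} $L^p$-stable for every $p\in[1,\infty]$.
\end{itemize}

\emph{(No finite order suffices)} For every $k$ and every controller \eqref{eq:ctrl}:
\begin{itemize}
\item[iii)] there is a disturbance $w$, tending to zero and belonging to $L^p$ for all $p\in(1,\infty]$, under which a solution from $x(0)=0$ diverges;
\item[iv)] for every $W>0$, a solution from some initial state diverges under such a disturbance with $\|w\|_\infty\le W$.
\end{itemize}
\end{thm}

The plant and the feedback are given in Section~\ref{sec:plant}, and the proof is in Appendix~A. The linearization is Hurwitz, so the plant meets the assumption of \citet{furieri} with baseline gain $K=0$, and \eqref{eq:model} is an instance of the internal model used there. Every policy in that parametrization is locally exponentially stabilizing. By statement iii), none is $L^2$-stabilizing.

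The construction uses flat cutoff functions and an input matrix that vanishes on an open set. Neither feature is essential, and the separation survives every bounded perturbation of the drift.

\begin{cor}\label{cor:analytic}
There are a smooth, globally Lipschitz $F:\R^8\to\R^8$, a constant $B\in\R^{8\times3}$, and a smooth feedback of the form \eqref{eq:delay} with the following property. For every $C^1$ map $\tilde F$ with $\sup|\tilde F-F|<\infty$, the system
\begin{equation*}
\dot X=\tilde F(X)+Bu+w
\end{equation*}
is made $L^\infty$-stable by this feedback, and by no controller \eqref{eq:ctrl}. One can choose $\tilde F$ real-analytic and globally Lipschitz, with $\tilde F(0)=0$ and a Hurwitz Jacobian at the origin.
\end{cor}

The proof is in Appendix~B.

\begin{rem}[Learning around the delayed baseline]
The infinite-dimensional part can be confined to the baseline. Put $\zeta=x-\hat x$, and add to the controller in ii) a residual $D(x)h_q(q,\zeta)$, where $\dot q=\Lambda_q q+B_q\zeta$. Suppose that $\Lambda_q$ is Hurwitz, $D$ is bounded and $C^1$, and $h_q$ is globally Lipschitz with $h_q(0,0)=0$. Since $\dot\zeta=-\zeta+w$ and $g$ is bounded, the residual acts as one more disturbance in the proof of ii). The closed loop is therefore $L^p$-stable for all such parameters.
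\end{rem}

\begin{rem}[Scope]
The impossibility statements concern continuous controllers, which are the ones trained by differentiating through trajectories. They do not cover discontinuous or hybrid controllers, which are known to remove related obstructions on spheres \citep{mayhew}.
\end{rem}

\section{The plant and its delayed feedback}\label{sec:plant}

Call $\sigma:\R\to[1,\infty)$ a \emph{scale} if it is smooth, even, unbounded, strictly increasing on $[0,\infty)$, and
\begin{equation}\label{eq:scale}
\sigma(0)=1,\qquad r\sigma'(r)\le\sigma(r)/4 .
\end{equation}
Then $\sigma(r)=O(r^{1/4})$, the function $T(r)=r/\sigma(r)$ increases to infinity, and $\sigma(r)^2/r$ decreases to zero. We define one plant for each scale. Theorem~\ref{thm:main} uses
\begin{equation}\label{eq:log}
\sigma(r)=1+\tfrac18\ln(1+r^2).
\end{equation}

Split $x=(a,\xi)\in\R^2\times\R^3$, and set
\begin{equation*}
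r=|a|,\qquad \theta=\tfrac{9}{2\pi}\arg a \pmod 9,\qquad \nu=\xi/\sigma(r).
\end{equation*}
Let $e=(0,0,1)^\top$, and let $J$ be the planar rotation by $\pi/2$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $P(\nu)=\chi(4|\nu|)\,\nu/|\nu|$, with $P(0)=0$. Fix smooth $9$-periodic functions $h,\alpha,\ell$ with values in $[0,1]$ such that, on $[0,9]$:
\begin{itemize}
\item $h=1$ on $[0,2]$, $h$ is nonincreasing on $[2,3]$, and $h=0$ on $[3,8]$;
\item $\alpha=0$ on $[0,4]$ and $\alpha=1$ on $[5,8]$;
\item $\ell=0$ outside $(6,8)$ and $\ell=1$ on $[13/2,15/2]$.
\end{itemize}
Let $\varepsilon=10^{-4}$, let $r_0$ be a large constant fixed in Appendix~A, and define
\begin{equation*}
b(x)=\chi(r/r_0)\,\ell(\theta)\,\big(1-\chi(2|\nu+e|)\big).
\end{equation*}
Write $w=(w_a,w_\xi)$, and abbreviate $\chi_r=\chi(r)$, $\sigma=\sigma(r)$, $h=h(\theta)$, $\alpha=\alpha(\theta)$. The plant is
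\begin{subequations}\label{eq:example}
\begin{align}
\dot a={}&-(1-\chi_r)a+w_a\nonumber\\
&+\chi_r\frac{\sigma}{r}\Big(\varepsilon(10b-1)a+\frac{2\pi}{9}Ja\Big),\\
\dot\xi={}&-\xi+\chi_r\sigma\big(he+(1-h)P(\nu)\big)\nonumber\\
&+\chi_r\,\alpha\,(1-b)\,u\times P(\nu)+w_\xi .
\end{align}
\end{subequations}

For large $r$, the variable $a$ is a slow oscillator, and one unit of the phase $\theta$ lasts about $T(r)$. Each revolution begins by pulling $\nu$ to the north pole $e$. For $\theta\in[3,4]$ the input has no effect, and a small disturbance can lead $\nu$ along a long path near the unit sphere. The input can then rotate $\nu$. If $\nu$ is near the south pole at $\theta=13/2$, it is trapped there and $r$ grows over the revolution. If $\nu$ stays in the northern half-space for $\theta\in[6,8]$, then $r$ shrinks.

Our feedback returns to the north pole by following the recorded path backwards. Fix a smooth $9$-periodic $d\le8$ such that
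\begin{equation}\label{eq:d}
\begin{gathered}
d\le0\ \text{on }[0,5],\qquad d(\theta)=\theta-1\ \text{on }[6,8],\\
2(\theta-5)\le d(\theta)\le\theta-1\ \text{on }[5,8].
\end{gathered}
\end{equation}
With $\tau_0=\chi_rT(r)d(\theta)$, define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\tau(x)&=\chi(2\tau_0)\,\tau_0,\\
\kappa(x,x')&=\sigma(r)\,\chi(\tau(x))\,P(\nu)\times P(\nu'),
\end{aligned}
\end{equation}
where $\nu'$ is the value of $\nu$ at $x'$. Note that $\chi(\tau)=\chi(\tau_0)$, and that $\tau=\tau_0>1$ whenever this number is nonzero.

A controller of order $k$ cannot imitate this feedback. The disturbance can send $\nu$ around $k+1$ successive loops, each with its own longitude. We show that a continuous rule for returning from all these excursions, and from their initial segments, cannot depend on only $k$ real numbers.

\section{How many recurrent states are needed}\label{sec:lru}

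Let $k(W)$ be the least order of a controller \eqref{eq:ctrl} for which all solutions with $x(0)=0$ and $\|w\|_\infty\le W$ exist for all time and have $x$ bounded. We compare $k(W)$ with the order of \emph{LRU policies}
\begin{equation}\label{eq:lru}
\dot q=\Lambda_q q+B_qx,\qquad q(0)=0,\qquad u=h_q(t,q,x).
\end{equation}
Here $\Lambda_q$ is a complex diagonal Hurwitz matrix, $h_q$ is smooth, and the order counts real states. Unlike the residual units of \citet{furieri}, these units are driven by $x$ itself.

Call a causal operator $u=\Phi(x)$ \emph{regular} if, for each $H>0$, it maps $C([0,H];\R^n)$ continuously into $C([0,H];\R^m)$ and is bounded on bounded sets. The feedback \eqref{eq:delay}, with constant initial history, is regular.

\begin{thm}\label{thm:order}
The following statements hold.
\begin{itemize}
\item[i)] Suppose that a regular causal operator makes a plant \eqref{eq:plant} ISS. Then $k(W)<\infty$ for every $W$, and the controller can be taken to be an LRU policy with a time-periodic readout.
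\item[ii)] For every scale $\sigma$, the plant \eqref{eq:example} is smooth and globally Lipschitz, and \eqref{eq:delay} makes it ISS. There are $c,C>0$ such that, for all large $W$,
\begin{equation}\label{eq:order}
c\,\frac{\sigma^{-1}(W/3)}{W}\le k(W)\le C\,\frac{\sigma^{-1}(CW)}{W}.
\end{equation}
The upper bound is achieved by a time-invariant, locally exponentially stabilizing LRU policy.
\end{itemize}
\end{thm}

For $\sigma(r)=(1+r^2)^{1/(2\mu+2)}$ with $\mu\ge3$, both sides of \eqref{eq:order} are of order $W^\mu$. LRUs are then optimal, up to a constant factor, among all controllers \eqref{eq:ctrl}. For the scale \eqref{eq:log}, the least order is exponential in $W$. More generally,
\begin{equation*}
\sigma(r)=1+\frac18\int_0^{\ln(1+r^2)}\phi(s)\,ds
\end{equation*}
is a scale whenever $\phi$ is smooth, $0<\phi\le1$, and $\int_0^\infty\phi=\infty$. This integral can diverge arbitrarily slowly. Thus $k(W)$ can eventually exceed any prescribed nondecreasing function, with the plant dimension fixed at five.

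Theorem~\ref{thm:order} is proved in Appendix~C. Its upper bounds use the principle that stable linear filters can store a window of the past \citep{boyd,gu}. We need a version in which the number of modes is linear in the window length.

\begin{prop}\label{prop:lru}
For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. For each $D\ge1$ there are $N\le C_\eta D$, numbers $\lambda_j=\overline{\lambda_{-j}}$ with negative real part, and smooth functions $c_j=\overline{c_{-j}}$, for $|j|\le N$, such that
\begin{equation*}
\Big|\sum_{|j|\le N}c_j(\tau)q_j(t)-v(t-\tau)\Big|\le\eta S,\qquad \tau\in[0,D].
\end{equation*}
Here $\dot q_j=\lambda_jq_j+v$, $q_j(0)=0$, and $v$ is any real Lipschitz signal that vanishes on $(-\infty,0]$ and satisfies $|v|,|\dot v|\le S$ up to time $t$.
\end{prop}

\begin{pf}
Let $H=D+2$, $A\ge1$, $\Delta\in(0,1]$ and $\lambda_j=(-A+2\pi \mathrm{i}j)/H$. Then
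\begin{align*}
q_j(t)&=\int_0^H\exp(2\pi \mathrm{i}js/H)\,Y(s)\,ds,\\
Y(s)&=\sum_{l\ge0}\exp(-As/H-Al)\,v(t-s-lH).
\end{align*}
On $[0,H]$, the function $Y$ is bounded by $2S$ and is $4AS$-Lipschitz. Its Fej\'er mean of order $N$ at $s=\tau+\Delta$ is
\begin{equation*}
\frac1H\sum_{|j|\le N}\Big(1-\frac{|j|}{N+1}\Big)\exp(-2\pi \mathrm{i}js/H)\,q_j(t).
\end{equation*}
The Fej\'er kernel is nonnegative, has unit mass, and has mass at most $H/(2N\Delta)$ outside $[-\Delta,\Delta]$. Since $[s-\Delta,s+\Delta]\subset[0,H]$, the mean differs from $Y(s)$ by at most $4AS\Delta+2SH/(N\Delta)$. Define $c_j(\tau)$ by multiplying the mean by $\exp(As/H)$. The total error is then at most
\begin{equation*}
S\Big(2\exp(-A)+\Delta+\exp(A)\Big(4A\Delta+\frac{2H}{N\Delta}\Big)\Big).
\end{equation*}
Choose $A$ large, then $\Delta$ small, then $N/H$ large, each depending only on $\eta$.
\end{pf}

By conjugate symmetry, these filters use $2N+1$ real states for each component of $v$.

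\section{Conclusions}

Operator and state-space parametrizations of nonlinear controllers can differ on whether any input--output stabilizing controller exists. This happens for a smooth, globally Lipschitz, fully measured plant with five states, which one delayed measurement makes ISS and no continuous finite-order controller makes $L^2$- or $L^\infty$-stable. For a fixed disturbance amplitude, finitely many LRUs suffice under the assumptions of Theorem~\ref{thm:order}, but their number cannot be bounded in terms of the amplitude and the plant dimension alone.

Our plants are constructed for this purpose and are not physical models. It remains open whether the separation occurs for polynomial or mechanical systems, and what the smallest possible plant dimension is. The results also motivate stable policy classes whose number of active modes grows with the size of the signals.

\appendix
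\section{Proof of Theorem~\ref{thm:main}}

We work with an arbitrary scale until the last step. In this appendix, $C$ denotes constants that depend only on $\chi,h,\alpha,\ell,d$ and may change from line to line. We first fix $\delta\in(0,\varepsilon/2)$ small relative to these constants. We then fix $r_0\ge8$ large, depending on $\delta$ and $\sigma$. Differential inequalities hold almost everywhere.

\subsection{Regularity and basic estimates}

The factor $\chi_r$ makes $f,g,\tau$ and $\kappa$ smooth. For $r\le1$ we have $f(x)=-x$, $g(x)=0$ and $\kappa(x,\cdot)=0$. For $r\ge1$, the bounded functions $\chi_r$, $h$, $\alpha$, $b$, $a/r$ and $P(\nu)$ have gradients $O(1/\sigma)$. This follows from \eqref{eq:scale}, from $|\nabla\theta|=O(1/r)$, and from the facts that $P$ is constant along rays for $|\nu|\ge1/2$ and that $b=0$ for $|\nu|\ge2$. Since $\sigma'$ is bounded, the maps $f$, $g$ and $\sigma g$ are globally Lipschitz, and $g$ is bounded.

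The delayed argument in \eqref{eq:delay} matters only when $\tau>1$. Solutions therefore exist and are unique by the method of steps. They are global because $|\kappa|\le\sigma(r)$.

For any input, $u\times P(\nu)$ is orthogonal to $\xi$. Hence
\begin{align}
\tfrac{d}{dt}|\xi|&\le-|\xi|+\chi_r\sigma+w_\xi\cdot\xi/|\xi|,\label{eq:xi}\\
\dot r&=-(1-\chi_r)r+\chi_r\varepsilon\sigma(10b-1)+w_a\cdot a/r,\label{eq:r}
\end{align}
wherever $\xi\ne0$ and $a\neq0$, respectively. For $r\ge2$ we also have $|\dot\theta-1/T(r)|\le 9|w_a|/(2\pi r)$.

Suppose that $r=R\ge r_0/2$ at some time, and that $|w_a|\le\delta\sigma(R)$. Then, for a duration $9T(R)$ both forward and backward, as far as the solution is defined,
\begin{equation}\label{eq:slow}
\begin{gathered}
\frac rR,\ \frac{\sigma(r)}{\sigma(R)},\ \frac{T(r)}{T(R)}\in[0.99,1.01],\\
T(R)\dot\theta\in[0.98,1.02].
\end{gathered}
\end{equation}
Indeed, while $r/R\in[0.99,1.01]$, the other three bounds follow from \eqref{eq:scale} and the estimate on $\dot\theta$. Moreover $|\dot r|\le10\varepsilon\sigma(R)$, so $r$ changes by at most $90\varepsilon R<0.01R$.

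\subsection{One revolution}

\begin{lem}\label{lem:cycle}
Consider a solution of \eqref{eq:example} that starts with $\theta=0$, $r=R\ge r_0/2$ and $|\xi|\le2R$, and let $|w|\le\delta\sigma(R)$. As far as the solution is defined, the following hold.
\begin{itemize}
\item[a)] For any input, $3/4\le|\nu|\le5/4$ for $\theta\in[1/2,8]$.
\item[b)] If $u$ differs from the right side of \eqref{eq:delay} by at most $\delta\sigma(r)$ for $\theta\in[4,8]$, then $b=0$ throughout the revolution. The same holds if $u=0$ and $w=0$.
\end{itemize}
\end{lem}

\begin{pf}
The bounds \eqref{eq:slow} hold up to $\theta=8$, and $|\dot\sigma/\sigma|\le1/T(R)\le\delta$. Thus
\begin{equation*}
\dot\nu=-\nu+he+(1-h)P(\nu)+\alpha(1-b)\frac u\sigma\times P(\nu)+\omega,
\end{equation*}
where $\omega=w_\xi/\sigma-(\dot\sigma/\sigma)\nu$ satisfies $|\omega|\le2\delta(1+|\nu|)$.

For $\theta\in[0,2]$ we have $h=1$ and $\alpha=0$, so
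\begin{equation*}
\tfrac{d}{dt}|\nu-e|\le-\tfrac12|\nu-e|+4\delta .
\end{equation*}
Initially $|\nu-e|\le2T(R)+1$, and reaching $\theta=1/2$ takes at least $0.49\,T(R)$. Since $r_0$ is large,
\begin{equation}\label{eq:home}
|\nu-e|\le9\delta\qquad\text{for }\theta\in[1/2,2].
\end{equation}

Let $y=\nu/|\nu|$, and let $\Pi$ be the orthogonal projection onto $y^\perp$. As long as $3/4\le|\nu|\le5/4$, we have $|\omega|\le5\delta$ and
\begin{align}
\tfrac{d}{dt}|\nu|&=1-|\nu|-h(1-y\cdot e)+y\cdot\omega,\label{eq:radial}\\
|\nu|\,\dot y&=\Pi(he+\omega)+\alpha(1-b)\,(u/\sigma)\times y .\label{eq:angular}
\end{align}
Let $\psi_0$ be the angle between $y$ and $e$. By \eqref{eq:home}, $\psi_0\le10\delta$ for $\theta\in[1/2,2]$. For $\theta\in[2,3]$ we have $|\nu|\dot\psi_0\le-h\sin\psi_0+5\delta$. While $h\ge10\delta$, the bound $\psi_0\le10\delta/h$ persists, because its right side is nondecreasing and equality implies $h\sin\psi_0>5\delta$. Once $h<10\delta$, we simply use $\psi_0\le\pi$. Hence $h\psi_0\le32\delta$ for $\theta\in[1/2,8]$. By \eqref{eq:radial}, $|\nu|$ stays within $37\delta$ of $1$. A continuation argument proves a).

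If $u=0$ and $w=0$, then $\Pi\omega=0$, so $\psi_0$ is nonincreasing. Since $b=0$ whenever $y\cdot e\ge0$, this proves the second assertion of b).

For the first assertion, note that $\kappa=0$ for $\theta\in[0,5]$. Therefore \eqref{eq:angular} gives
\begin{equation}\label{eq:speed}
|\dot y|\le C\delta\qquad\text{for }\theta\in[1/2,5].
\end{equation}
For $\theta\in[5,8]$, put $s(t)=t-T(r)d(\theta)$. By \eqref{eq:slow}, the phase at time $s(t)$ lies between $\theta-1.04\,d(\theta)$ and $\theta-0.96\,d(\theta)$. By \eqref{eq:d}, this phase belongs to $[1/2,5]$, and it belongs to $[1/2,2]$ when $\theta\in[6,8]$. Also $|\dot s|\le C$, because $0\le T'\le1/\sigma$.

Let $y_d(t)=y(s(t))$, and let $t_5$ be the time at which $\theta=5$. Then $y_d(t_5)=y(t_5)$, and $|\dot y_d|\le C\delta$ by \eqref{eq:speed}. The right side of \eqref{eq:delay} equals $\sigma\chi(\tau)\,y\times y_d$, and $(y\times y_d)\times y=\Pi y_d$. The angle $\psi$ between $y$ and $y_d$ thus satisfies
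\begin{equation*}
\dot\psi\le-\tfrac45(1-b)\chi(\tau)\sin\psi+C\delta,\qquad \psi(t_5)=0 .
\end{equation*}
By \eqref{eq:d} and \eqref{eq:slow}, $\chi(\tau)=1$ from time $t_5+2$ until $\theta=8$. Consequently $\psi\le C\delta$ as long as $b=0$, and in particular up to $\theta=6$. For $\theta\in[6,8]$, the vector $y_d$ is within $C\delta$ of $e$ by \eqref{eq:home}. So $y$ is within $C\delta$ of $e$ as long as $b=0$. Since $b$ vanishes for $y$ in the whole northern hemisphere, it cannot become positive. Finally, $\ell=0$ on $[8,9]$.
\end{pf}

\subsection{One delay suffices}\label{sec:iss}

\emph{Statement i).} Let $\|w\|_\infty\le W$, and define
\begin{equation*}
\rho=\min\{r\ge r_0:\ \delta\sigma(r)\ge2W\},\quad t_0=\ln(1+|x(0)|).
\end{equation*}
With $c_0=\sup_{r\ge0}(2\sigma(r)-r+2)<\infty$, equations \eqref{eq:xi} and \eqref{eq:r} give
\begin{equation}\label{eq:diff}
\tfrac{d}{dt}(|\xi|-r)\le-(|\xi|-r)+c_0+2W .
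\end{equation}
Hence $|\xi|\le r+1+c_0+2W$ for $t\ge t_0$. Since $r_0$ is large, $|\xi|\le2r$ whenever $t\ge t_0$ and $r\ge0.99\rho$.

Suppose that $b>0$ and $r\ge\rho$ at a time $t\ge t_0$. If $t-t_0\ge9T(r(t))$, then \eqref{eq:slow} shows that the current revolution began after $t_0$, at a radius $R\ge0.99\rho$. For this radius, $W\le\delta\sigma(R)$. Lemma~\ref{lem:cycle} then gives $b=0$, a contradiction. So $t-t_0<9T(r(t))$. Using \eqref{eq:slow} again, together with $T(r)\le r$, we obtain
\begin{equation}\label{eq:bad}
r(t)\le2r(t_0),\qquad t-t_0<18\,r(t_0).
\end{equation}

Set $G=2W/\varepsilon$ if $W\le\delta/2$, and $G=\rho$ otherwise. If $r\ge G$ and $b=0$, then \eqref{eq:r} gives
\begin{equation}\label{eq:decrease}
\dot r\le-\tfrac\varepsilon2\min\{r,1\}.
\end{equation}
If $r\ge G$ and $b>0$, then $r\ge\rho$, because $b>0$ forces $r>r_0$. Therefore, for $t\ge t_0$ and $r\ge G$, inequality \eqref{eq:decrease} holds unless \eqref{eq:bad} does. By comparison, there is $\beta_0\in\mathcal{KL}$, independent of $W$ and with $\beta_0(s,0)\ge 2s$, such that
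\begin{equation*}
r(t)\le\max\{\beta_0(r(t_0),t-t_0),\,G\},\qquad t\ge t_0 .
\end{equation*}

On $[0,t_0]$ we have $\dot r\le r$ whenever $r\ge G$. With $M=|x(0)|$, this gives $r\le(1+M)\max\{M,G\}\le\max\{M+M^2,G+G^2\}$ on that interval. Thus, for all $t\ge0$,
\begin{align*}
r(t)\le{}&\beta_0\big(M+M^2,\max\{t-\ln(1+M),0\}\big)\\
&+\beta_0(G+G^2,0).
\end{align*}
The first term is bounded by a $\mathcal{KL}$ function of $(M,t)$. The second is bounded by a $\mathcal K$ function of $W$, since $G$ is nondecreasing in $W$ and tends to zero with $W$. Finally, $\chi_r\sigma(r)\le\sigma(1)r$, so \eqref{eq:xi} transfers an estimate of the same type to $\xi$. This proves \eqref{eq:iss}. The history before time zero was never used.

The same argument with $u=0$ and $W=0$ proves global asymptotic stability of $\dot x=f(x)$.

\emph{Statement ii).} The error $\zeta=x-\hat x$ obeys $\dot\zeta=-\zeta+w$. For $w\in L^p$ it is bounded, and it tends to zero if $p<\infty$. Moreover $\dot{\hat x}=f(\hat x)+g(\hat x)u+\hat w$, where
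\begin{equation*}
\hat w=f(x)-f(\hat x)+\zeta+(g(x)-g(\hat x))u .
\end{equation*}
Write $\hat r$ for the value of $r$ at $\hat x$. Then $|u|\le\sigma(\hat r)$, and
\begin{align*}
\sigma(\hat r)(g(x)-g(\hat x))={}&(\sigma g)(x)-(\sigma g)(\hat x)\\
&+(\sigma(\hat r)-\sigma(r))g(x).
\end{align*}
So $|\hat w|$ is at most a constant times $|\zeta|$. By i), $\hat x$ is bounded, and hence so is $x$. If $p<\infty$, apply i) from large initial times, which is allowed because the estimate holds for every history. We obtain $\hat x\to0$, and therefore $x\to0$. Eventually $\dot x=-x+w$, so $x\in L^p$.

\subsection{No finite order suffices}\label{sec:lower}

We use two facts from topology. First, an open subset of $\R^k$ has zero homology in degrees above $k$ \citep[Proposition~3.29]{hatcher}. Second, let $\Omega S^2$ be the space of loops on the sphere at a fixed base point. Under concatenation of loops, $H_*(\Omega S^2)$ is the polynomial ring on a generator of $H_1(\Omega S^2)\cong\pi_2(S^2)$; see \citet{bott} or \citet[Proposition~3C.8 and Theorem~4J.1]{hatcher}.

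\begin{lem}\label{lem:attack}
Fix a controller of order $k$. Suppose that at some time $\theta=0$, $r=R\ge4r_0$ and $|\xi|\le2R$, with any controller state. There is a piecewise continuous disturbance, supported where $\theta\in[3,4]$, such that
\begin{equation}\label{eq:size}
w_a=0,\qquad w_\xi\perp\xi,\qquad |w|\le C(k+1)\frac{\sigma(R)^2}{R},
\end{equation}
and under which a solution either has a finite escape time or reaches $\theta=9$ with $r\ge\exp(\varepsilon)R$.
\end{lem}

\begin{pf}
With $w_a=0$ we have
\begin{equation}\label{eq:growth}
\dot\theta=1/T(r),\qquad \frac{d\ln r}{d\theta}=\varepsilon(10b-1).
\end{equation}
Thus $r\in[R/2,2R]$ and $\chi(r/r_0)=1$ during the revolution. Take $w=0$ until the time $t_3$ at which $\theta=3$. We may assume that the solution exists until then. By Lemma~\ref{lem:cycle}a), $|\nu(t_3)|\in[3/4,5/4]$. By \eqref{eq:radial}, this bound persists up to $\theta=8$ for every input and every $w_\xi\perp\xi$. Write $y=\nu/|\nu|$ and $y_0=y(t_3)$.

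\emph{A family of disturbances.} For $\theta\in[3,4]$ we have $h=\alpha=b=0$. Therefore $a(t)$, $|\xi(t)|$ and the time $t_4$ at which $\theta=4$ depend neither on the controller nor on $w_\xi\perp\xi$. Any piecewise smooth path $\Gamma:[t_3,t_4]\to S^2$ starting at $y_0$ is realized as $y$ by the disturbance $w_\xi=|\xi|\dot\Gamma$.

Regard $\pm y_0$ as poles. For $\varphi\in S^1$, consider the loop that runs from $y_0$ to $-y_0$ along the meridian of longitude $\varphi$ and returns along longitude $0$. This family sweeps the sphere once, so it represents a generator of $H_1(\Omega S^2)$. For $\varphi=(\varphi_1,\dots,\varphi_{k+1})$ in the torus $\mathbb T^{k+1}$, let $\Gamma_\varphi$ be the concatenation of the corresponding loops, traversed at constant speed on $[t_3,t_4]$. The map
\begin{equation}\label{eq:torus}
\mathbb T^{k+1}\to\Omega S^2,\qquad\varphi\mapsto\Gamma_\varphi,
\end{equation}
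sends the fundamental class to the $(k+1)$-th power of the generator. It is therefore nonzero on $H_{k+1}$.

For $t'\in[t_3,t_4]$, let $w_{\varphi,t'}$ realize the stopped path $\Gamma_\varphi(\min\{t,t'\})$ and vanish afterwards. The speed of this path is at most $C(k+1)/T(R)$, so \eqref{eq:size} holds. We claim that, for some $(\varphi,t')$, a solution either escapes before reaching $\theta=13/2$ or has $y=-e$ at $\theta=13/2$.

\emph{The claim for locally Lipschitz controllers.} Suppose that the claim is false. Let $\Lambda(\varphi,t')$ be the path of $y$ for $\theta\in[3,13/2]$, parametrized by $\theta$ and followed by the shortest arc to $e$. This arc depends continuously on its starting point, which differs from $-e$. On $[t_3,t_4]$ the plant trajectory depends continuously on $(\varphi,t')$, and so does the controller state. After $t_4$ the disturbance is zero and $\dot\theta>0$. By continuous dependence on initial conditions, $\Lambda$ is a continuous family of paths from $y_0$ to $e$. The path $\Lambda_0=\Lambda(\varphi,t_3)$ does not depend on $\varphi$.

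For $t'=t_4$, the plant state at time $t_4$ is the same point $x_4$ for every $\varphi$. Let $z(\varphi)$ be the controller state at that time. Let $O\subset\R^k$ consist of those $z$ for which the undisturbed solution from $(t_4,x_4,z)$ reaches $\theta=13/2$ with $y\ne-e$. This set is open and contains every $z(\varphi)$. For $z\in O$, let $\Psi(z)$ be the resulting path of $y$, followed by the shortest arc to $e$. The map $\Psi$ is continuous.

Write $*$ for concatenation and a bar for reversal. Up to a fixed reparametrization, $\Lambda(\varphi,t_4)=\Gamma_\varphi*\Psi(z(\varphi))$. We obtain homotopies of maps $\mathbb T^{k+1}\to\Omega S^2$:
\begin{align*}
\Gamma_\varphi&\simeq\Gamma_\varphi*\Psi(z(\varphi))*\overline{\Psi(z(\varphi))}\\
&\simeq\Lambda_0*\overline{\Psi(z(\varphi))}.
\end{align*}
The second one moves $t'$ from $t_4$ to $t_3$ in $\Lambda$ and keeps the last factor fixed. So \eqref{eq:torus} factors through $O$ up to homotopy. Since $H_{k+1}(O)=0$, this is a contradiction.

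\emph{The claim for continuous controllers.} Approximate $(f_c,h_c)$ locally uniformly by smooth maps, keeping the same closed-loop state at $t_3$. Each approximation has a pair $(\varphi,t')$ as in the claim. Pass to a subsequence along which these pairs converge. Kamke's theorem \citep[Theorem~II.3.2]{hartman} states that, when continuous vector fields converge locally uniformly and initial data converge, a subsequence of solutions converges to a maximal solution of the limit equation, uniformly on compact subintervals of its domain. Apply it to $z$ on $[t_3,t_4]$, and then to $(x,z)$. If the limit solution reaches $\theta=13/2$, so do the approximating solutions of large index. They have $y=-e$ there, and hence so does the limit. This proves the claim.

\emph{Growth of $r$.} If $y=-e$ at $\theta=13/2$, then $|\nu+e|\le1/4$. While $|\nu+e|<1/2$ and $\theta\le15/2$, we have $b=1$, and $\dot y=0$ by \eqref{eq:angular}. Hence $b=1$ for all $\theta\in[13/2,15/2]$, unless the solution escapes. By \eqref{eq:growth}, $\ln r$ increases by at least $\varepsilon(10-9)$ over the revolution.
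\end{pf}

\emph{Statement iii).} Fix $R\ge4r_0$. Starting at $x(0)=0$, take $w_\xi=0$ and choose $w_a$ so that $a(t)=(t,0)$ on $[0,R]$. This requires only $|w|\le3\sigma(R)$. Then apply Lemma~\ref{lem:attack} in every revolution. If the solution escapes, extend $w$ by zero and stop.

Otherwise, let $R_l$ be the radius at the start of revolution $l$, with $R_0=R$. We have $R_{l+1}\ge\exp(\varepsilon)R_l$, and $r\in[R_l/2,2R_l]$ during revolution $l$. Since $w_\xi\perp\xi$, inequality \eqref{eq:xi} gives $|\xi|\le\sigma(2R_l)\le2R_l$ at its start. So the lemma applies each time. The durations of the revolutions are bounded below, and thus $r(t)\to\infty$ as $t\to\infty$.

By \eqref{eq:size}, $w$ is bounded and tends to zero. In revolution $l$ it is supported on a time interval of length at most $2R_l$. For $1<p<\infty$, it follows that
\begin{equation*}
\int_R^\infty|w|^p\,dt\le2C^p(k+1)^p\sum_{l\ge0}\sigma(R_l)^{2p}R_l^{1-p}.
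\end{equation*}
The series converges for the scale \eqref{eq:log}, because $R_l$ grows at least geometrically.

\emph{Statement iv).} Start at $a=(R,0)$, $\xi=0$, and omit the initial stage. Then $\|w\|_\infty\le C(k+1)\sigma(R)^2/R$, which tends to zero as $R\to\infty$. \hfill$\Box$

\section{Proof of Corollary~\ref{cor:analytic}}

Let $\operatorname{sat}:\R^3\to\R^3$ be smooth, compactly supported, and equal to the identity on the ball of radius $2$. With $X=(x,v)$, define $F$ and $B$ by
\begin{align*}
\dot x&=f(x)+g(x)\,\sigma(r)\operatorname{sat}(v/\sigma(r))+w_1,\\
\dot v&=-v+u+w_2 .
\end{align*}
The gradient bounds of Appendix~A show that $F$ is globally Lipschitz. Also $F(X)=-X$ near the origin. The bounded difference $\tilde F-F$ can be absorbed into the disturbance in either direction, so it suffices to prove both stability assertions for $F$.

For $w_2=0$, the state $v$ and a controller of order $k$ together form a controller of order $k+3$ for \eqref{eq:example}. Theorem~\ref{thm:main}iii) then excludes $L^\infty$-stability.

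For the positive assertion, let $u_d$ be the right side of \eqref{eq:delay}, with zero initial history. Set $u=v+\lambda(u_d-v)$ with $\lambda\ge1$, so that
\begin{equation*}
\dot v=-\lambda(v-u_d)+w_2 .
\end{equation*}
As in \eqref{eq:diff}, $\frac{d}{dt}(|v|-r)\le-\lambda(|v|-r)+\lambda c_0+2W$. Hence $|v|\le2R$ at the start of every revolution to which Appendix~\ref{sec:iss} applies Lemma~\ref{lem:cycle}.

In such a revolution, $u_d=0$ for $\theta\in[0,5]$. The saturation, Lemma~\ref{lem:cycle}a) and \eqref{eq:angular} give $|\dot y|\le C$ for $\theta\in[1/2,8]$, with $C$ independent of $\lambda$. Since $|\dot s|,|\dot\tau|\le C$, we get $|\dot u_d|\le C\sigma(R)$ for $\theta\in[5,8]$. Therefore, for $\theta\in[4,8]$,
\begin{equation*}
|v-u_d|\le2R\exp(-3T(R))+C\sigma(R)/\lambda\le\delta\sigma(r),
\end{equation*}
when $\lambda$ and $r_0$ are large. The saturation is then inactive, and Lemma~\ref{lem:cycle}b) applies. The argument of Appendix~\ref{sec:iss} bounds $x$, and the equation for $v$ then bounds $v$.

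Finally, convolve $F$ with a narrow Gaussian and subtract the value at the origin. The result is real-analytic, globally Lipschitz, and at bounded distance from $F$. Its Jacobian at the origin is close to $-I$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:order}}

\emph{Statement i).} Let $\Phi$ achieve \eqref{eq:iss}. Put $R=\gamma(W)+2$ and $M=\beta(R,0)+R$, and choose $H\ge1$ with $\beta(R,H)\le1$. Let $U$ bound the output of $\Phi$ on $[0,H]$ for paths bounded by $M$. Let $S\ge M$ bound $|\dot x|$ when $|x|\le M$, $|u|\le U+1$ and $|w|\le W$.

Drive the filters of Proposition~\ref{prop:lru} by $x$, with $D=H$ and accuracy $\eta$. At time $t=lH+t'$, with $0\le t'<H$, form the path
\begin{equation*}
s\mapsto\sum_jc_j(\max\{t'-s,0\})\,q_j(t),\qquad s\in[0,H].
\end{equation*}
Apply $\Phi$ to this path, evaluate at $t'$, and project onto the ball of radius $U$. The result is a continuous function of $(t',q)$. Approximate it within $\eta$ by a smooth function, and taper it to zero within distance $\eta$ of $t'=0$ and $t'=H$. This gives a smooth $H$-periodic readout bounded by $U+1$. As long as $|x|$ has not exceeded $M$, the path above is within $\eta S$ of $s\mapsto x(lH+\min\{s,t'\})$.

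We claim that, for small $\eta$, a solution that has stayed in $|x|\le M$ and starts a period with $|x|\le R$ keeps $|x|<M$ during that period and ends it with $|x|\le R$. Otherwise, take counterexamples with $\eta\to0$. Shift the relevant periods to $[0,H]$, and stop each solution if it reaches $|x|=M$. Along a subsequence, the stopping times converge, the states converge uniformly by the Arzel\`a--Ascoli theorem, and the disturbances converge weak-$*$ in $L^\infty$. By continuity and causality of $\Phi$, the inputs converge boundedly and almost everywhere to $\Phi(x)$ before the limiting stopping time.

The limit is therefore a closed-loop solution for $\Phi$ with $|x(0)|\le R$ and $\|w\|_\infty\le W$. It either reaches $|x|=M$ or has $|x(H)|\ge R$. Both alternatives contradict \eqref{eq:iss}. The claim follows, and induction over the periods bounds every solution from rest.

\emph{Statement ii), lower bound.} Regularity and ISS were proved for every scale in Appendix~A. For large $W$, run the construction of Appendix~\ref{sec:lower} with $R=\sigma^{-1}(W/3)$. The initial stage has $|w|\le W$. Since $\sigma(r)^2/r$ is decreasing, \eqref{eq:size} gives $|w|\le W$ in all revolutions whenever $k+1\le cR/W$, for a suitable $c>0$. Every controller of such an order therefore has a diverging solution. As $R/W\to\infty$, the lower bound follows after decreasing $c$.

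\emph{Statement ii), upper bound.} For large $W$, the radius $\rho$ of Appendix~\ref{sec:iss} equals $\sigma^{-1}(2W/\delta)$. Drive the filters of Proposition~\ref{prop:lru} by $\xi$, with $D=8T(2\rho)$, and set
\begin{align*}
\tilde\xi&=\sum_jc_j(\tau(x))\,q_j,\\
u&=\sigma(r)\,\chi(\tau(x))\,P(\nu)\times P\big(\tilde\xi/\sigma(r)\big).
\end{align*}
This is a smooth time-invariant LRU policy. Near the origin, $\dot x=-x$ drives Hurwitz filters, so the closed loop is locally exponentially stable.

Start from rest. As long as $r\le2\rho$, we have $\tau\le D$, $|u|\le2\sigma(\rho)$, $|\xi|\le3\sigma(\rho)$ and $|\dot\xi|\le8\sigma(\rho)$. Thus
\begin{equation*}
|\tilde\xi-\xi(t-\tau)|\le8\eta\,\sigma(\rho).
\end{equation*}
Consider a revolution that satisfies the hypotheses of Lemma~\ref{lem:cycle} with $R\ge0.99\rho$. If $\theta\in[4,8]$ and $\chi(\tau)\ne0$, then $t-\tau$ has phase in $[1/2,5]$ within the same revolution. Part a) of the lemma and \eqref{eq:slow} give $|\xi(t-\tau)|/\sigma(r)\ge1/2$. Hence $P(\xi(t-\tau)/\sigma(r))=P(\nu(t-\tau))$. Since $P$ is globally Lipschitz, $u$ differs from \eqref{eq:delay} by at most $\delta\sigma(r)$ for a small $\eta$ independent of $W$. So part b) applies.

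The argument leading to \eqref{eq:bad} is therefore valid, with $t_0=0$ and $r(t_0)=0$. It shows that $b=0$ whenever $\rho\le r\le2\rho$. By \eqref{eq:decrease}, $r\le\rho$ for all time, and $\xi$ is bounded by \eqref{eq:xi}. The order of the policy is $3(2N+1)$ with $N\le C_\eta D$. This is at most a constant times
\begin{equation*}
T(\rho)=\frac{\delta\,\sigma^{-1}(2W/\delta)}{2W},
\end{equation*}
which proves \eqref{eq:order}. \hfill$\Box$

\end{document}
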